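# Localization under Cellwise Corruption and Heavy Tails: Minimax Rates for High Dimensional Tensor Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax spectral-norm risk over the multi-bandable covariance classes of Sun, Chen and Qiu when an adversary may overwrite a fraction $\eta$ of the values at every lattice site, so that no observed tensor need be clean. Upper and lower bounds match up to constants for every decay function, set of sites, sample size and $\eta$. They cover Gaussian data, sub-Gaussian data and data with only $q>2$ moments. For Gaussian data, corruption in a neighbourhood of $V$ sites costs $\eta\sqrt V$, so the uncorrupted rate survives $\sqrt n$ wrong values per site. With four moments the cost is $\eta^{1/2}V^{1/3}$. Estimators that treat entries separately pay $\eta V$ even for Gaussian data. The optimal rates are attained without knowledge of the decay function.

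*MSC:* Primary 62H12; secondary 62C20, 62F35.
*Keywords:* Cellwise contamination, covariance matrix estimation, heavy tails, localization, minimax rate, tensor data.

## 1. Introduction

A covariance matrix can be estimated from fewer observations than variables only if it has structure. For ordered variables the usual structure is decay away from the diagonal. Bickel and Levina (2008) exploited it by banding, and Cai, Zhang and Zhou (2010) found the minimax rate by tapering. Cai and Yuan (2012) and Huang, Ing and Tsay (2026) attained that rate adaptively. Sun, Chen and Qiu (2026), hereafter SCQ, carried the theory to tensors indexed by a $d$-dimensional lattice. They bounded the risk of a localization estimator for a general decay function and proved the bound optimal for polynomial decay.

These results require light-tailed observations recorded without error. Gridded measurements, however, tend to fail site by site: one sensor is wrong on some days and its neighbour on others. This is the cellwise contamination of Alqallaf et al. (2009). On a large lattice, a small error rate per site can spoil every observation, and then guarantees for a small fraction of outlying observations do not apply.

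This paper extends the spectral-norm minimax theorem of SCQ to adversarial cellwise corruption and to heavy tails. Corruption adds a term that grows with the size of the localization zone, so it changes the optimal amount of localization. We find this term, with no logarithmic gap, under three tail conditions. We also show that localizing an entrywise robust covariance matrix loses a polynomial factor, whichever robust matrix is used.

The result also strengthens that of SCQ when there is no corruption. Four moments replace sub-Gaussian tails, and the lower bound holds for every decay function and every lattice shape. For some decay functions the true rate is polynomially smaller than their upper bound.

Section 2 reviews the setting and the closest results. Section 3 gives the model and the estimator. Section 4 states the bounds, and Section 5 concludes. All proofs are in the supplementary material that follows.

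## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a\asymp b$ if $a/b$ lies between two positive constants. Let
$$\mathcal S=\{\mathbf s_1,\dots,\mathbf s_p\}\subseteq\prod_{\ell=1}^d\{1,\dots,p_\ell\}$$
be any set of $p\ge2$ sites. The main case is the full lattice. Put $\delta_{ij\ell}=|s_{i\ell}-s_{j\ell}|$. The vectorized tensors $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$, $n\ge2$, are i.i.d. with unknown mean $\boldsymbol\mu$ and covariance $\Sigma=[\sigma_{ij}]$.

For a function $\tau:\prod_\ell[0,p_\ell]\to[0,\infty)$, the multi-bandable class is
$$\mathcal U(d,\tau,\epsilon)=\Big\{\Sigma:\ 0\preceq\Sigma\preceq\epsilon^{-1}I,\quad \max_j\sum_{i:\ \delta_{ij\ell}>z_\ell\text{ for some }\ell}|\sigma_{ij}|\le\tau(\mathbf z)\ \text{ for all }\mathbf z\Big\}.\tag{2.1}$$
We impose no regularity on $\tau$.

The localization estimator multiplies each sample covariance by a weight that depends on the lag. For sub-Gaussian data on the full lattice with $\log p=o(n)$, Theorem 1 of SCQ bounds its mean squared spectral error by a constant times
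$$\varepsilon_{n,\mathbf p}+\frac{\log p}{n},\qquad \varepsilon_{n,\mathbf p}=\min_{\mathbf z}\Big\{\tau^2(\mathbf z)+\frac1n\prod_\ell z_\ell\Big\},\tag{2.2}$$
where we take the scaling parameters $z_\ell$ to be at least one. Their Theorem 3 matches (2.2) when $\tau$ is a sum of negative powers and all sides $p_\ell$ are long enough. These theorem numbers refer to the January 2026 version. Huang, Ing and Tsay (2026) describe a later version that also selects the scaling vector from the data, within a restricted candidate set.

For $d=1$, Ke et al. (2019) attained the bandable rate up to a logarithm under bounded kurtosis. Chen, Gao and Ren (2018) treated Gaussian bandable models in which a fraction of whole observations is contaminated. There the contamination term does not depend on the bandwidth. Oliveira and Rico (2024) and Abdalla and Zhivotovskiy (2026) combined heavy tails with contamination of whole observations for unstructured matrices.

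For cellwise contamination, Öllerer and Croux (2015) and Loh and Tan (2018) estimate each covariance from the corresponding pair of variables. The corruption model below was studied for mean estimation by Liu et al. (2021), who related it to couplings that rarely disagree in any given coordinate. We are not aware of earlier matching spectral-norm bounds for covariance estimation in this model, even for $d=1$.

## 3. Methodology

### 3.1. Multi-bandable Model with Corrupted Cells

**Assumption 1.** One of the following holds.

- **(G)** $\mathbf X_1$ is Gaussian.
- **(S)** $\|\mathbf v^T(\mathbf X_1-\boldsymbol\mu)\|_*\le K$ for all unit $\mathbf v$, where $\|Z\|_*=\inf\{b>0:\mathbb Ee^{Z^2/b^2}\le2\}$.
- **(M)** The same bound holds with $\|Z\|_*=(\mathbb E|Z|^q)^{1/q}$, for a given $q>2$.

The tail condition of SCQ implies (S). Constants $c,C,C_0,\dots$ depend only on $d$, $\epsilon$, $K$ and $q$, unless stated otherwise.

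**Assumption 2.** We observe $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n$, an arbitrary and possibly randomized function of the whole clean sample, subject to
$$\#\{m:\tilde X_{mj}\ne X_{mj}\}\le\eta n\quad\text{for every site }j.$$
Here $\eta\in[0,1]$, and the altered observations may differ from site to site.

The rate involves the geometry of the class and the cost of estimating one block. For the geometry, let $\mathcal K=\prod_\ell\{0,\dots,p_\ell-1\}$. For $\mathbf k\in\mathcal K$, let $V(\mathbf k)$ be the largest number of sites in a box with $k_\ell+1$ consecutive integers in direction $\ell$. On the full lattice $V(\mathbf k)=\prod_\ell(k_\ell+1)$. Define
$$\tau_\ell(k)=\inf\{\tau(\mathbf z):z_\ell<k+1\}\quad(0\le k<p_\ell-1),\qquad\tau_\ell(p_\ell-1)=0,$$
and put $\bar\tau(\mathbf k)=\max_\ell\tau_\ell(k_\ell)$. Then $\bar\tau(\mathbf k)\le\tau(\mathbf k)$.

For the cost of a block, take $Q$ and $\theta$ from Table 1. The maps $a\mapsto aQ(a)$ and $a\mapsto aQ(a)^2$, set to zero at zero, are increasing bijections of $[0,1]$. For $w\ge1$, define $x_w$, $\pi_w$ and $\kappa(w)$ by
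$$x_w=\min\{1,\eta Q(\eta)\sqrt w\},\qquad\pi_wQ(\pi_w)=x_w,\qquad\kappa(w)=\pi_wQ(\pi_w)^2.\tag{3.1}$$

*Table 1. Tail functions and corruption costs.*

| Case | $Q(a)$ | $\theta$ | Order of $\kappa(w)$ |
|---|---|---|---|
| (G) | $1$ | $1/2$ | $x_w$ |
| (S) | $\sqrt{\log(e/a)}$ | $1/2$ | $x_w\sqrt{\log(e/x_w)}$ |
| (M) | $a^{-1/q}$ | $\min\{1/2,\,1-2/q\}$ | $x_w^{(q-2)/(q-1)}$ |

Finally put
$$\nu_w=\min\Big\{1,\frac{w+\log p}n\Big\},\qquad\Delta(w)=\nu_w^\theta+\kappa(w),\qquad\psi=\min_{\mathbf k\in\mathcal K}\big\{\bar\tau(\mathbf k)+\Delta(V(\mathbf k))\big\}.\tag{3.2}$$
Taking $k_\ell=p_\ell-1$ shows that $\psi\le2$. We will use the elementary bounds
$$\eta\le\pi_w,\qquad aQ(a)^2\le2a^\theta,\qquad\Delta(w)\le\Delta(bw)\le\sqrt b\,\Delta(w)\quad(b\ge1).\tag{3.3}$$
The last holds because $\theta\le1/2$, $\kappa(w)=x_wQ(\pi_w)$, and $Q$ is non-increasing.

### 3.2. Robust Localization Estimator

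A *window* is a nonempty intersection of a box with $\mathcal S$. It is determined by its extreme coordinates, so there are at most $p^{2d}$ windows. We write $A_W$ for the principal submatrix of $A$ on $W$, padded with zeros when needed. To remove the mean, let $N=\lfloor n/2\rfloor$ and $\tilde{\mathbf D}_m=(\tilde{\mathbf X}_{2m}-\tilde{\mathbf X}_{2m-1})/\sqrt2$ for $m\le N$.

**Step 1: estimate each window.** Let $|W|=w$. Let $\mathcal N_W$ be a $1/4$-net of the unit sphere of $\mathbb R^W$ with at most $9^w$ points. For symmetric $A$ it satisfies
$$\|A\|\le2\max_{\mathbf v\in\mathcal N_W}|\mathbf v^TA\mathbf v|.\tag{3.4}$$
Define
$$\hat\Sigma_W\in\arg\min_{0\preceq\Gamma\preceq\epsilon^{-1}I}\ \max_{\mathbf v\in\mathcal N_W}\Big|\frac1N\sum_{m=1}^NF_{\mathbf v}(\tilde{\mathbf D}_m)-M_{\mathbf v}(\Gamma)\Big|.\tag{3.5}$$

In cases (S) and (M), let $[y]_\lambda$ denote $y$ clipped to $[-\lambda,\lambda]$, and take
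$$F_{\mathbf v}(\mathbf y)=\min\Big\{\Big(\sum_{j\in W}v_j[y_j]_{\lambda_1}\Big)^2,\lambda_2^2\Big\},\qquad M_{\mathbf v}(\Gamma)=\mathbf v^T\Gamma\mathbf v.$$
Here $\lambda_1=\sqrt2KQ(\eta)$, which is infinite if $\eta=0$, and $\lambda_2=\sqrt2KQ(\max\{\pi_w,\nu_w\})$.

In case (G), let $\omega=\sqrt\epsilon/4$ and take
$$F_{\mathbf v}(\mathbf y)=\cos\Big\{\sum_{j\in W}v_j\sin(\omega y_j)\Big\},\qquad M_{\mathbf v}(\Gamma)=\mathbb E_{\mathbf Y\sim N(0,\Gamma)}F_{\mathbf v}(\mathbf Y).$$

Both choices are bounded at two levels. The inner bound limits the effect of one cell, and the outer bound limits the joint effect of many cells in one observation.

Fitting a matrix to robust directional estimates is standard (Catoni, 2016; Oliveira and Rico, 2024). The inner clipping turns cellwise corruption into a perturbation that is small in mean along each direction. Perturbations of that kind were studied by Zhu, Jiao and Steinhardt (2022), where the exponent $(q-2)/(q-1)$ also appears.

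**Step 2: localize.** For $\mathbf e\in\{1,2\}^d$, let $\mathcal B_{\mathbf e,\mathbf k}$ consist of all integer boxes that meet $\mathcal S$ and have $e_\ell(k_\ell+1)$ points in direction $\ell$. Set
$$\tilde\Sigma_{\mathbf k}=\frac1{\prod_\ell(k_\ell+1)}\sum_{\mathbf e\in\{1,2\}^d}(-1)^{e_1+\dots+e_d}\sum_{B\in\mathcal B_{\mathbf e,\mathbf k}}\hat\Sigma_{B\cap\mathcal S}.\tag{3.6}$$
If each $\hat\Sigma_W$ is replaced by $A_W$, counting the boxes that contain two given sites turns (3.6) into
$$T_{\mathbf k}A=\Big[a_{ij}\prod_\ell\frac{(2k_\ell+2-\delta_{ij\ell})_+-(k_\ell+1-\delta_{ij\ell})_+}{k_\ell+1}\Big].$$
This is the multiplicative taper of SCQ. Its representation through blocks comes from Cai, Zhang and Zhou (2010).

**Step 3: select the scale.** We use the rule of Goldenshluger and Lepski (2011). Let $L=3^d$ and $R_{\mathbf k}=C_0\Delta(2^dV(\mathbf k))$, with $C_0$ from Lemma 2 below. Define
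$$\hat b_{\mathbf k}=\max_{\mathbf k'\in\mathcal K}\big\{\|\tilde\Sigma_{\mathbf k'}-T_{\mathbf k}\tilde\Sigma_{\mathbf k'}\|-L(L+1)R_{\mathbf k'}\big\}_+,\qquad\hat{\mathbf k}\in\arg\min_{\mathbf k\in\mathcal K}(\hat b_{\mathbf k}+R_{\mathbf k}).$$
The estimator $\hat\Sigma$ is $\tilde\Sigma_{\hat{\mathbf k}}$ with its eigenvalues clipped to $[0,\epsilon^{-1}]$. It uses $\eta$, $\epsilon$ and the tail condition, but not $\tau$.

## 4. Theoretical Results

Let $b_{\mathbf k}(\Sigma)$ be the spectral distance from $\Sigma$ to the symmetric matrices whose $(i,j)$ entry vanishes whenever $\delta_{ij\ell}>k_\ell$ for some $\ell$. The first lemma shows that $\bar\tau$ describes the class from both sides.

**Lemma 1.** (a) If $\Sigma\in\mathcal U(d,\tau,\epsilon)$, then $b_{\mathbf k}(\Sigma)\le d\,\bar\tau(\mathbf k)$ for all $\mathbf k\in\mathcal K$.

(b) For every $r>0$ there are $\mathbf k\in\mathcal K$ with $\bar\tau(\mathbf k)\le r$ and a window $W_r$ of $V(\mathbf k)$ sites with the following property. If $0\preceq\Sigma\preceq\epsilon^{-1}I$, and the off-diagonal part of $\Sigma$ is supported on $W_r\times W_r$ with absolute row sums at most $r$, then $\Sigma\in\mathcal U(d,\tau,\epsilon)$.

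The second lemma controls all windows at once.

**Lemma 2.** Let Assumptions 1 and 2 hold and let $\|\Sigma\|\le\epsilon^{-1}$. There is a constant $C_0$ such that, for each $t\ge0$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma_W-\Sigma_W\|\le C_0\{\Delta(|W|)+t\Delta(1)\}\quad\text{for all windows }W.$$

These lemmas lead to the upper bound. Below, $\sup$ ranges over all laws satisfying the chosen case of Assumption 1 with $\Sigma\in\mathcal U(d,\tau,\epsilon)$, and over all corruptions allowed by Assumption 2.

**Theorem 1.** Under the conditions of Lemma 2, for each $t\ge0$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le C\min_{\mathbf k\in\mathcal K}\{b_{\mathbf k}(\Sigma)+\Delta(V(\mathbf k))\}+Ct\Delta(1).\tag{4.1}$$
Consequently $\sup\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\psi^2$, simultaneously for all $\tau$.

For the converse we need two laws whose covariances are far apart but whose coordinates rarely disagree.

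**Lemma 3.** Let $W$ be a set of $w$ sites, let $\mathbf u=w^{-1/2}\mathbf 1_W$, and let $0<\rho\le\kappa(w)$. In each case of Assumption 1 there are jointly defined centered vectors $\mathbf X^0,\mathbf X^1$, each satisfying that case, such that:

1. they agree outside $W$, and $\mathbb P(X_j^0\ne X_j^1)\le\eta/2$ for all $j$;
2. their covariances are $\Sigma^a=\sigma^2I+h_a\mathbf u\mathbf u^T\preceq\epsilon^{-1}I$, where $|h_a|\le\rho$ and $|h_1-h_0|\ge c\rho$.

In case (G) one can take $h_0=0$.

**Theorem 2.** In each case of Assumption 1, for all $\mathcal S$, $\tau$, $n\ge2$ and $\eta\in[0,1]$, every estimator $\check\Sigma$ satisfies $\sup\mathbb E\|\check\Sigma-\Sigma\|^2\ge c\psi^2$. Hence
$$\inf_{\check\Sigma}\sup\mathbb E\|\check\Sigma-\Sigma\|^2\asymp\psi^2.$$

For Gaussian data the minimax risk is therefore of order
$$\min\Big\{1,\ \min_{\mathbf k}\Big[\bar\tau^2(\mathbf k)+V(\mathbf k)\Big(\frac1n+\eta^2\Big)\Big]+\frac{\log p}n\Big\}.\tag{4.2}$$
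Corruption replaces $n$ by $\min\{n,\eta^{-2}\}$ in the trade-off between bias and variance, and leaves the term $\log p/n$ unchanged. For every $\tau$, it does not affect the rate if $\eta\le n^{-1/2}$ in case (G), or if $\eta\log(e/\eta)\le n^{-1/2}$ in case (S). With four moments the minimax risk is of order
$$\min\Big\{1,\ \min_{\mathbf k}\Big[\bar\tau^2(\mathbf k)+\frac{V(\mathbf k)}n+\eta V(\mathbf k)^{2/3}\Big]+\frac{\log p}n\Big\}.\tag{4.3}$$

At $\eta=0$, (4.3) is at most a constant times (2.2), as one sees by taking $k_\ell=\min\{\lfloor z_\ell\rfloor,p_\ell-1\}$. Thus four moments suffice for the bound of SCQ. Fewer moments do not suffice in general, since $\theta<1/2$ for $q<4$.

**Example 1** (Polynomial decay). On the full lattice let
$$\tau(\mathbf z)=\sum_\ell\big[z_\ell^{-\alpha_\ell}\mathbb I\{0<z_\ell<p_\ell\}+\mathbb I\{z_\ell=0\}\big],$$
and let constants depend also on the $\alpha_\ell$. For $0<r\le1$, the smallest $\mathbf k$ with $\bar\tau(\mathbf k)\le r$ has $V(\mathbf k)\asymp\prod_\ell\min\{p_\ell,r^{-1/\alpha_\ell}\}$. Optimizing over $r$ turns (4.2) into
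$$\min\Big\{1,\ \frac{\log p}n+\min_{J\subseteq\{1,\dots,d\}}\Big[\Big(\frac1n+\eta^2\Big)\prod_{\ell\in J}p_\ell\Big]^{2/(2+\sum_{\ell\notin J}\alpha_\ell^{-1})}\Big\}$$
for all side lengths. If all $p_\ell\ge n$ and $A=\sum_\ell\alpha_\ell^{-1}$, the same calculation gives
$$\psi\asymp\min\Big\{1,\frac{\log p}n\Big\}^\theta+n^{-\frac\theta{1+\theta A}}+\begin{cases}\eta^{2/(2+A)},&\text{(G)},\\ \{\eta\log(e/\eta)\}^{2/(2+A)},&\text{(S)},\\ \eta^{\frac{2(q-1)(q-2)}{q\{2(q-1)+A(q-2)\}}},&\text{(M)}.\end{cases}$$

**Example 2** (The bound (2.2) need not be sharp). Take the full lattice with $d=2$, $p_1,p_2\ge n$ and $\log p\le\sqrt n$. Let $\eta=0$, $\theta=1/2$ and
$$\tau(\mathbf z)=(1+z_1)^{-1}+(1+z_2)^{-1}+\{(1+z_1)(1+z_2)\}^{-1/4}.$$
This function meets the conditions of SCQ, and (2.2) has order $n^{-1/3}$. But for $k<p_\ell-1$,
$$(k+2)^{-1}\le\tau_\ell(k)\le(k+2)^{-1}+2n^{-1/4}.$$
The minimax risk therefore has order $n^{-1/2}$.

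**Remark.** (i) The minimax rate is unchanged if the adversary may only delete cells. It thus covers values that are missing not at random.

(ii) If, in addition, $\eta_0n$ whole observations may be replaced, the minimax risk has order $\{\psi+\eta_0Q(\eta_0)^2\}^2$. For (G), $d=1$ and $\eta=0$, this is the rate of Chen, Gao and Ren (2018), without their lower bound on the smallest eigenvalue.

We next show that windows cannot be replaced by pairs. Call an estimator *entrywise* if its $(i,j)$ entry depends only on the values recorded at sites $i$ and $j$. This includes every localization with fixed weights of the sample covariance or of a pairwise robust covariance matrix.

**Proposition 1.** In case (G), suppose that $\eta>0$ and $\eta n\ge C\log(e/\eta)$ for a sufficiently large $C$. Every entrywise estimator satisfies
$$\sup\mathbb E\|\check\Sigma-\Sigma\|^2\ge c\min_{\mathbf k}\big[\bar\tau(\mathbf k)+\min\{1,\eta V(\mathbf k)\}\big]^2.$$

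Consider Example 1 with all $p_\ell=n$ and $\eta=n^{-1/2}$. Entrywise estimators have risk at least of order $n^{-1/(1+A)}$, whereas $\hat\Sigma$ keeps the uncorrupted rate $n^{-2/(2+A)}$.

Finally, an estimator that adapts to all decay functions cannot also adapt to $\eta$.

**Proposition 2.** In case (G), let $d=1$ and $\mathcal S=\{1,\dots,n\}$. Consider two problems:

1. $\tau\equiv0$ and $\eta=n^{-1/4}$;
2. $\tau(z)=\mathbb I\{z<\lceil\sqrt n\rceil\}$ and $\eta=0$.

Each has minimax risk $O(n^{-1/2})$. For large $n$, every estimator has worst-case risk at least $c$ in one of them.

## 5. Conclusion

The minimax spectral risk over a multi-bandable class is determined by $\bar\tau$, $V$ and the block cost $\Delta$. Under cellwise corruption, attaining it requires robust estimation of whole windows before localization.

The results concern statistical accuracy only. The nets in (3.5) have exponential size, and we do not know whether the same rates can be attained in polynomial time. We have not treated the Frobenius loss or a growing lattice order $d$.

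## Supplementary Material

### S.1. Proof of Lemma 1

(a) If $z_\ell<k_\ell+1$, then $\delta_{ij\ell}>k_\ell$ implies $\delta_{ij\ell}>z_\ell$. Hence (2.1) gives
$$\sum_{i:\delta_{ij\ell}>k_\ell}|\sigma_{ij}|\le\tau_\ell(k_\ell),$$
the sum being empty when $k_\ell=p_\ell-1$. So the part of $\Sigma$ outside the band has absolute row sums at most $d\bar\tau(\mathbf k)$. This bounds its spectral norm.

(b) Let $k_\ell$ be the least $k$ with $\tau_\ell(k)\le r$, and let $W_r$ attain $V(\mathbf k)$. If $z_\ell\ge k_\ell$ for all $\ell$, the sum in (2.1) vanishes. Otherwise $z_\ell<k_\ell$ for some $\ell$. Then $\tau(\mathbf z)\ge\tau_\ell(k_\ell-1)>r$, while the sum is at most $r$. ∎

### S.2. Proof of Lemma 2

Let $\mathbf D_m$ be the differences formed from the clean sample. They are i.i.d., centered, and have covariance $\Sigma$. At each site, $\tilde{\mathbf D}_m$ and $\mathbf D_m$ differ for at most $\eta n\le3\eta N$ indices $m$.

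Fix a window of size $w$ and omit $w$ from the notation. If $\max\{\pi,\nu\}=1$, then $\Delta\ge1$, and the trivial bound $\|\hat\Sigma_W-\Sigma_W\|\le\epsilon^{-1}$ suffices. We may therefore assume that $x=\eta Q(\eta)\sqrt w$ and $\nu=(w+\log p)/n$. Put $t'=t+\log(2\cdot9^wp^{2d})$, so that $t'/N\le C\nu(1+t/w)$.

We prove two claims. First, for each $\mathbf v\in\mathcal N_W$, with probability at least $1-2e^{-t'}$,
$$\Big|\frac1N\sum_mF_{\mathbf v}(\tilde{\mathbf D}_m)-M_{\mathbf v}(\Sigma_W)\Big|\le C\Delta\,(1+t/w).\tag{S.1}$$
Second, for all $\Gamma_0,\Gamma_1$ feasible in (3.5),
$$\|\Gamma_1-\Gamma_0\|\le C\max_{\mathbf v\in\mathcal N_W}|M_{\mathbf v}(\Gamma_1)-M_{\mathbf v}(\Gamma_0)|.\tag{S.2}$$

By a union bound, (S.1) holds for all these windows and all net points with probability at least $1-e^{-t}$. Since $\Sigma_W$ is feasible, (S.2) and the triangle inequality then give $\|\hat\Sigma_W-\Sigma_W\|\le C\Delta(w)(1+t/w)$. The lemma follows because $\Delta(w)/w\le\Delta(1)$ by (3.3).

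**Cases (S) and (M).** Here (S.2) is (3.4). Rescale so that $\sqrt2K=1$. Then $Z=\mathbf v^T\mathbf D_1$ has $\|Z\|_*\le1$ for every unit $\mathbf v$. For $0<a\le1$,
$$\mathbb E(|Z|-Q(a))_+\le aQ(a),\qquad\mathbb E(Z^2-Q(a)^2)_+\le aQ(a)^2,\qquad\mathbb E\min\{Z^4,Q(a)^4\}\le2a^{2\theta-1}.\tag{S.3}$$
In case (M), the first two bounds follow from $\mathbb E[|Z|^j\mathbb I\{|Z|>Q\}]\le Q^{j-q}$ for $j=1,2$. The third follows from $\min\{Z^4,Q^4\}\le Q^{4-q}|Z|^q$ if $q<4$, and from $\mathbb EZ^4\le1$ otherwise. In case (S), integrate $\mathbb P(|Z|>z)\le2e^{-z^2}$ and use $\mathbb EZ^4\le2$.

Now let $a=\max\{\pi,\nu\}$, so that $\lambda_2=Q(a)$. By (3.1) and (3.3),
$$\lambda_2x\le\kappa,\qquad\nu\lambda_2^2\le aQ(a)^2\le2\Delta.\tag{S.4}$$
The function $G(\mathbf y)=\min\{(\mathbf v^T\mathbf y)^2,\lambda_2^2\}$ satisfies
$$|G(\mathbf y)-G(\mathbf y')|\le2\lambda_2\sum_j|v_j||y_j-y_j'|,$$
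and $F_{\mathbf v}$ is $G$ applied to the clipped vector. Using $\sum_j|v_j|\le\sqrt w$, we bound the effects of corruption, inner clipping and outer truncation:
$$\frac1N\sum_m|F_{\mathbf v}(\tilde{\mathbf D}_m)-F_{\mathbf v}(\mathbf D_m)|\le2\lambda_2\cdot2\lambda_1\cdot3\eta\sqrt w\le12\kappa,$$
$$\mathbb E|F_{\mathbf v}(\mathbf D_1)-G(\mathbf D_1)|\le2\lambda_2\sqrt w\,\eta Q(\eta)\le2\kappa,$$
$$0\le\mathbf v^T\Sigma_W\mathbf v-\mathbb EG(\mathbf D_1)\le aQ(a)^2\le2\Delta.$$
The second line applies the first bound in (S.3) to each coordinate. If $\eta=0$, the first two left-hand sides are zero.

Since $F_{\mathbf v}$ and $G$ take values in $[0,\lambda_2^2]$,
$$\mathbb EF_{\mathbf v}(\mathbf D_1)^2\le2\mathbb EG^2+2\lambda_2^2\,\mathbb E|F_{\mathbf v}-G|\le4a^{2\theta-1}+4\lambda_2^2\kappa.$$
As $a\ge\nu$ and $2\theta\le1$, (S.4) gives $\nu\,\mathbb EF_{\mathbf v}^2\le12\Delta^2$. By Bernstein's inequality, with probability at least $1-2e^{-t'}$, the clean average of $F_{\mathbf v}$ is within
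$$\sqrt{2t'\,\mathbb EF_{\mathbf v}^2/N}+\lambda_2^2t'/N\le C\Delta\,(1+t/w)$$
of its mean. Adding the four errors proves (S.1).

**Case (G).** We have $|F_{\mathbf v}|\le1$ and
$$|F_{\mathbf v}(\mathbf y)-F_{\mathbf v}(\mathbf y')|\le2\sum_j|v_j|\,\mathbb I\{y_j\ne y_j'\}.$$
Corruption therefore changes the average by at most $6\eta\sqrt w=6\kappa$. The clean average has mean $M_{\mathbf v}(\Sigma_W)$, and Hoeffding's inequality bounds its deviation by $\sqrt{2t'/N}$. This proves (S.1).

To prove (S.2), put $A=\omega^2(\Gamma_1-\Gamma_0)$. For $0\le s\le1$, let $\mathbb E_s$ denote expectation over
$$\boldsymbol\xi\sim N\big(0,\ \omega^2\{(1-s)\Gamma_0+s\Gamma_1\}\big).$$
This covariance has norm at most $1/16$. Put $Y=\sum_jv_j\sin\xi_j$, $Y_A=\sum_jA_{jj}v_j\sin\xi_j$ and $\mathbf g=(v_j\cos\xi_j)_j$. The Gaussian interpolation formula gives
$$M_{\mathbf v}(\Gamma_1)-M_{\mathbf v}(\Gamma_0)=\frac12\int_0^1\mathbb E_s\operatorname{tr}(A\nabla^2\cos Y)\,ds=\frac12\int_0^1\mathbb E_s\big(-\mathbf g^TA\mathbf g\cos Y+Y_A\sin Y\big)\,ds.$$

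Both $Y$ and $Y_A$ are odd in $\boldsymbol\xi$, so they are centered. The Gaussian Poincaré inequality gives $\mathbb E_sY^2\le1/16$ and $\mathbb E_sY_A^2\le\|A\|^2/16$. Also $\|\mathbf g\|\le1$ and
$$\mathbb E_s\|\mathbf v-\mathbf g\|^2\le\frac14\sum_jv_j^2\,\mathbb E_s\xi_j^4\le\frac3{4\cdot16^2}.$$
Hence the integrand differs from $-\mathbf v^TA\mathbf v$ by at most
$$2\|A\|\,\mathbb E_s\|\mathbf v-\mathbf g\|+\tfrac12\|A\|\,\mathbb E_sY^2+\mathbb E_s|YY_A|\le\frac{\sqrt3+\frac12+1}{16}\|A\|\le\frac{\|A\|}4.$$
By (3.4), some net point has $|\mathbf v^TA\mathbf v|\ge\|A\|/2$. For that point,
$$|M_{\mathbf v}(\Gamma_1)-M_{\mathbf v}(\Gamma_0)|\ge\frac{\|A\|}8=\frac\epsilon{128}\|\Gamma_1-\Gamma_0\|.\qquad∎$$

### S.3. Proof of Theorem 1

Work on the event of Lemma 2 and put $\zeta=C_0t\Delta(1)$. The boxes in $\mathcal B_{\mathbf e,\mathbf k}$ split into $\prod_\ell e_\ell(k_\ell+1)$ families of disjoint boxes, according to their position modulo the side lengths. Each family contributes a block diagonal matrix to (3.6). Each box contains at most $2^dV(\mathbf k)$ sites, and $\sum_{\mathbf e}\prod_\ell e_\ell=L$. Therefore
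$$\|T_{\mathbf k}A\|\le L\|A\|,\qquad\|\tilde\Sigma_{\mathbf k}-T_{\mathbf k}\Sigma\|\le L(R_{\mathbf k}+\zeta).$$

Write $b_{\mathbf k}=b_{\mathbf k}(\Sigma)$ and $S_{\mathbf k}A=A-T_{\mathbf k}A$. Since $T_{\mathbf k}$ fixes every $\mathbf k$-banded matrix, $\|S_{\mathbf k}\Sigma\|\le(L+1)b_{\mathbf k}$. The maps $T_{\mathbf k}$ commute, so
$$S_{\mathbf k}\tilde\Sigma_{\mathbf k'}=T_{\mathbf k'}S_{\mathbf k}\Sigma+S_{\mathbf k}(\tilde\Sigma_{\mathbf k'}-T_{\mathbf k'}\Sigma).$$
This has norm at most $L(L+1)(b_{\mathbf k}+R_{\mathbf k'}+\zeta)$. Hence $\hat b_{\mathbf k}\le L(L+1)(b_{\mathbf k}+\zeta)$.

For any $\mathbf k$,
$$\Sigma-\tilde\Sigma_{\hat{\mathbf k}}=(T_{\hat{\mathbf k}}\Sigma-\tilde\Sigma_{\hat{\mathbf k}})+S_{\hat{\mathbf k}}(\Sigma-\tilde\Sigma_{\mathbf k})+S_{\hat{\mathbf k}}\tilde\Sigma_{\mathbf k}.$$
The three terms have norms at most $L(R_{\hat{\mathbf k}}+\zeta)$, $C(b_{\mathbf k}+R_{\mathbf k}+\zeta)$ and $\hat b_{\hat{\mathbf k}}+L(L+1)R_{\mathbf k}$. Since $\hat b_{\hat{\mathbf k}}+R_{\hat{\mathbf k}}\le\hat b_{\mathbf k}+R_{\mathbf k}$, their sum is at most $C(b_{\mathbf k}+R_{\mathbf k}+\zeta)$.

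Clipping eigenvalues gives a nearest point of $\{0\preceq\Gamma\preceq\epsilon^{-1}I\}$ in spectral norm, so it at most doubles the error. Also $R_{\mathbf k}\le C\Delta(V(\mathbf k))$ by (3.3). This proves (4.1). The risk bound follows from Lemma 1(a), the inequality $\Delta(1)\le\psi$, and integration over $t$. ∎

### S.4. Proof of Lemma 3

The hypothesis forces $\eta>0$ and $\rho\le1$. From here on, $\sigma\in(0,1]$ is a sufficiently small constant.

**Case (G).** We use Marton's transportation inequality (Boucheron, Lugosi and Massart, 2013, Theorem 8.2). It states that, for a product measure $P$ and any $P'\ll P$, some coupling satisfies
$$\sum_j\mathbb P(X_j\ne X_j')^2\le\tfrac12\mathrm{KL}(P'\|P).$$
On $W$, take $P=N(0,I)$ and $P'=N(0,I+\rho\mathbf u\mathbf u^T)$. The divergence is $\{\rho-\log(1+\rho)\}/2\le\rho^2/4$.

Apply the same uniformly random permutation of $W$ to both vectors. This preserves both laws and equalizes the disagreement probabilities. By Cauchy–Schwarz, each is then at most $\rho/\sqrt{8w}\le\eta/2$. Add common independent standard normal coordinates outside $W$, and multiply by $\sigma$.

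**Cases (S) and (M).** Write $x=x_w$ and $\pi=\pi_w$. Let $\pi'=\pi$ in case (M), and $\pi'=\max\{\pi,\sqrt\eta\}$ in case (S). In case (S) we have $\pi'\le\sqrt\pi$, and hence $Q(\pi')^2\ge Q(\pi)^2/2$. In both cases, therefore,
$$x\le\pi'Q(\pi'),\qquad xQ(\pi')\ge\kappa(w)/\sqrt2.$$
Put
$$\gamma=\frac\eta{2\pi'}\le\frac12,\qquad b=\frac x{\eta\sqrt w}\le Q(\eta),\qquad h=\frac\rho{2xQ(\pi')}\le1.$$

Take independent variables $J\sim\mathrm{Bernoulli}(\pi')$, $B_j\sim\mathrm{Bernoulli}(\gamma)$ for $j\in W$, and a uniform sign $\varsigma$. Let $B_j=0$ outside $W$, and define
$$\mathbf U^\pm=\varsigma J\{hQ(\pi')\mathbf u\pm b\mathbf B\}.$$
These vectors are centered, and they differ at $j\in W$ with probability $\pi'\gamma=\eta/2$. Since $\mathbb E\mathbf B=\gamma\sqrt w\,\mathbf u$, there is a common matrix $\Gamma\succeq0$ with
$$\operatorname{Cov}(\mathbf U^\pm)=\Gamma\pm2\pi'hQ(\pi')b\gamma\sqrt w\,\mathbf u\mathbf u^T=\Gamma\pm\frac\rho2\mathbf u\mathbf u^T.$$

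We now check the tails. Because $b\gamma\sqrt w=x/(2\pi')\le Q(\pi')/2$, every unit $\mathbf v$ satisfies
$$|\mathbf v^T\mathbf U^\pm|\le\tfrac32JQ(\pi')+Jb\Big|\sum_{j\in W}v_j(B_j-\gamma)\Big|.$$
In both cases $\|JQ(\pi')\|_*\le\sqrt2$. In case (M), Rosenthal's inequality bounds the $q$th moment of the second term by
$$C\pi'b^q(\gamma^{q/2}+\gamma)\le C\pi'\gamma/\eta\le C.$$
In case (S), $\gamma\le\sqrt\eta/2$, so $\mathbb E\exp(b^2B_j^2/2)\le1+\gamma\sqrt{e/\eta}\le2$. The variables $b(B_j-\gamma)$ are thus independent, centered and uniformly sub-Gaussian. Their sum with weights $v_j$ has bounded sub-Gaussian norm.

Hence $\|\mathbf v^T\mathbf U^\pm\|_*\le C_1$ for a constant $C_1\ge1$, and consequently $\Gamma\preceq C_1^2I$. Take an independent $\mathbf G\sim N(0,I-\Gamma/C_1^2)$ and set
$$\mathbf X^0=\sigma(\mathbf G+\mathbf U^-/C_1),\qquad\mathbf X^1=\sigma(\mathbf G+\mathbf U^+/C_1).$$
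Their covariances are $\sigma^2\{I\mp\rho\mathbf u\mathbf u^T/(2C_1^2)\}$. For small $\sigma$, the tail and eigenvalue conditions hold. ∎

### S.5. Proof of Theorem 2

Let $r=\psi/2\le1$. Take $\mathbf k$ and $W=W_r$ from Lemma 1(b), and put $w=|W|$. Since $\bar\tau(\mathbf k)\le r$, definition (3.2) gives $\Delta(w)\ge r$. Let $C_*\ge4$ be a constant to be fixed in Case 1.

**Case 1: $r>C_*\{(w+\log p)/n\}^\theta$.** Then $\kappa(w)\ge r/2$, so $\eta>0$. Since $\kappa(w)\le2\pi_w^\theta$, we also have $n\pi_w\ge C_*w/4$.

We claim that $\pi_w\le2\eta w^\beta$ for a constant $\beta<1$. By (3.1), this holds with $\beta=1/2$ in case (G) and with $\beta=q/(2q-2)$ in case (M). In case (S), put $y=\pi_w/\eta\ge1$. Then
$$y^2\le w\,\frac{Q(\eta)^2}{Q(\pi_w)^2}\le w(1+\log y)\le2w\sqrt y,$$
so $\beta=2/3$ works. Thus $\eta n\ge C_*w^{1-\beta}/8$. Choose $C_*$ so large that this implies
$$\eta n\ge6\log(2w).\tag{S.5}$$

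Apply Lemma 3 with $\rho=r/2$. Both covariances belong to $\mathcal U(d,\tau,\epsilon)$ by Lemma 1(b). Take $n$ independent copies of the coupled pair. Let $\Omega$ be the event that the two samples differ in at most $\eta n$ values at every site. Chernoff's bound and (S.5) give $\mathbb P(\Omega^c)\le we^{-\eta n/6}\le1/2$.

Under the first law, the adversary draws the second sample from its conditional distribution given the first. It reports the second sample on $\Omega$ and changes nothing otherwise. Under the second law it changes nothing. On $\Omega$ the two reported samples coincide, so the two squared errors sum to at least $\|\Sigma^1-\Sigma^0\|^2/2$. Therefore
$$\max_{a=0,1}\mathbb E_a\|\check\Sigma-\Sigma^a\|^2\ge\frac18\|\Sigma^1-\Sigma^0\|^2\ge c\rho^2.\tag{S.6}$$

**Case 2: $r\le C_*\{(w+\log p)/n\}^\theta$.** Now $nr^{1/\theta}\le C(w+\log p)$, and we use no corruption. There are unit vectors $\mathbf u_1,\dots,\mathbf u_M$ with
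$$M\ge2,\qquad\log M\ge c(w+\log p),\qquad|\mathbf u_i^T\mathbf u_j|\le1/2\quad(i\ne j).$$
If $w\le\max\{16,\log p\}$, take the $p$ coordinate vectors. Otherwise take a maximal such family in $\{\pm w^{-1/2}\}^W$. Hoeffding's inequality shows that it has $M\ge e^{w/8}/2\ge e^{w/16}$ members. Put $\mathbf u_0=0$.

Let $P_j$ be the law of $\sigma\chi\mathbf G_j$, where $\mathbf G_j\sim N(0,I+b\mathbf u_j\mathbf u_j^T)$ is independent of $\chi$. For a small constant $c_0\le1$, choose the parameters as follows.

- If $\theta=1/2$, let $a=1$, $b=c_0r$ and $\chi=1$.
- If $q<4$, let $a=r^{1/\theta}$ and $b=c_0$. Let $\chi=a^{-1/q}$ with probability $a$, and $\chi=0$ otherwise. Then $\mathbb E\chi^q=1$ and $\mathbb E\chi^2=r$.

Each $P_j$ satisfies the relevant tail condition and has covariance
$$\sigma^2\{(\mathbb E\chi^2)I+c_0r\,\mathbf u_j\mathbf u_j^T\}.$$
These matrices lie in $\mathcal U(d,\tau,\epsilon)$ by Lemma 1(b). Their mutual distances are at least $\sigma^2c_0r\sqrt3/2$. Conditioning on $\chi$ gives, for small $c_0$,
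$$\mathrm{KL}(P_j^{\otimes n}\|P_0^{\otimes n})\le\frac{nab^2}4=\frac{c_0^2nr^{1/\theta}}4\le\frac{\log M}{16}.$$

We apply Theorem 2.5 of Tsybakov (2009). For $M+1\ge3$ parameters that are $2s$-separated and obey this divergence bound, it shows that every estimator errs by at least $s$ with probability at least $1/4$ under one of them. The risk is therefore at least $cr^2$. ∎

### S.6. Proofs for the Remark

(i) For the upper bound, fill the deleted cells with zeros. For the lower bound, only Case 1 of Section S.5 changes. Under either law, the adversary draws the other sample conditionally. On $\Omega$ it deletes the cells where the samples differ. The two reported data sets again coincide on $\Omega$.

(ii) Add $\eta_0Q(\eta_0)^2$ to $\Delta$, and use $a=\max\{\pi_w,\nu_w,\eta_0\}$ in $\lambda_2$. Then (3.3) and (S.4) still hold. The replaced observations change the average in (S.1) by at most $6\eta_0$ in case (G), and by at most $3\eta_0\lambda_2^2\le3aQ(a)^2$ otherwise. The upper bound follows as before.

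Theorem 2 already gives the lower bound $c\psi^2$. Apply its proof also with $\tau\equiv0$ and $\eta=\eta_0$. Then $w=1$, so at most $\eta_0n$ observations are altered. This gives the lower bound $c\{\eta_0Q(\eta_0)^2\}^2$ over diagonal matrices, which lie in every class. ∎

### S.7. Proof of Proposition 1

Write $2r=\min_{\mathbf k}[\bar\tau(\mathbf k)+\min\{1,\eta V(\mathbf k)\}]\le1$. If $r\le2\eta$, the claim follows from Theorem 2, because $\psi\ge\kappa(1)=\eta$.

Otherwise, Lemma 1(b) gives $|W_r|\ge r/\eta$. Choose $W\subseteq W_r$ with $w=\lceil r/\eta\rceil\ge3$ sites, and put $\rho=\eta/4$. Then $r/4\le\rho w\le r/2$. On $W$, consider
$$P_0=N(0,\sigma^2I),\qquad P_1=N\big(0,\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1^T\}\big),$$
and set all other coordinates to zero. Both covariances, $\Sigma^0$ and $\Sigma^1$, are in the class. We contaminate these laws so that all their bivariate marginals agree.

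Let $\phi=N(0,\sigma^2)$ and $\phi_g=N(\sigma\sqrt\rho\,g,\sigma^2(1-\rho))$, where $g$ is standard normal. Then $P_1=\mathbb E_g\phi_g^{\otimes w}$ and $\mathbb E_g\phi_g=\phi$. Write
$$\phi_g-\phi=t_g(\phi_g^+-\phi_g^-),$$
where $\phi_g^\pm$ are probability measures and $t_g$ is the total variation distance. Pinsker's inequality gives
$$\mathbb E_gt_g^2\le\tfrac12\mathbb E_g\mathrm{KL}(\phi_g\|\phi)=-\tfrac14\log(1-\rho)\le\rho/2.$$
Define the measures
$$H_0=\mathbb E_g\big[2t_g^2\{(\phi_g^+)^{\otimes w}+(\phi_g^-)^{\otimes w}\}\big],\qquad H_1=\mathbb E_g\Big[4t_g^2\Big(\frac{\phi_g^++\phi_g^-}2\Big)^{\otimes w}\Big].$$
Both have mass $h=4\mathbb E_gt_g^2\le\eta/2$. Every bivariate marginal of $H_0-H_1$ equals $\mathbb E_g(\phi_g-\phi)^{\otimes2}$, and so does every bivariate marginal of $P_1-P_0$. Hence the two laws $(P_a+H_a)/(1+h)$ have the same bivariate marginals.

Under $P_a$, the adversary replaces each observation independently, with probability $h/(1+h)$, by a draw from $H_a/h$. If that would alter more than $\eta n$ observations, it does nothing. This happens with probability at most $\delta=e^{-\eta n/6}$. For any pair of sites in $W$, the two laws of the recorded data are therefore within $4\delta$ in $L_1$ distance.

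We may assume that both risks are at most one. Then each entry has $\mathbb E_a\check\sigma_{ij}^2\le4$. By Cauchy–Schwarz and the assumption on $\eta n$,
$$|\mathbb E_1\check\sigma_{ij}-\mathbb E_0\check\sigma_{ij}|\le\sqrt{8\cdot4\delta}\le\sigma^2\rho/3\qquad(i,j\in W).$$
Let $\mathbf u=w^{-1/2}\mathbf 1_W$. The two expectations of $\mathbf u^T\check\Sigma\mathbf u$ differ by at most $\sigma^2\rho w/3$, whereas
$$\mathbf u^T(\Sigma^1-\Sigma^0)\mathbf u=\sigma^2\rho(w-1)\ge2\sigma^2\rho w/3.$$
One of the two biases is thus at least $\sigma^2\rho w/6\ge\sigma^2r/24$ in absolute value. Jensen's inequality completes the proof. ∎

### S.8. Proof of Proposition 2

Let $w=\lceil\sqrt n\rceil$. Theorem 1 with $k=0$ and $k=w$, respectively, gives the two upper bounds.

For $\eta=n^{-1/4}$ we have $\kappa(w)=1$, and (S.5) holds for large $n$. Apply Lemma 3 with $W=\{1,\dots,w\}$ and $\rho=1$. Then $\Sigma^0$ is diagonal, so it belongs to the first class, and $\Sigma^1$ belongs to the second. The argument for (S.6) corrupts only the sample from the first law. It therefore applies here and gives risk at least $c$. ∎
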